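# Algebraic Involutive Markov Chain Monte Carlo: Black-Box Inference without Condition Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samplers that accept any program of a universal probabilistic programming language come with proofs of invariance, but their general cost bounds are exponential in the information carried by the data. We give a sampler that avoids this cost when the data are drawn from the model. It sees only the weights of the runs it performs. Any arithmetic program that usually stops within $s$ steps and $k$ random draws can be conditioned on $T$ binary digits of its output, to mean total variation error $O(\varepsilon)$, with $(2^sT/\varepsilon)^{O(k^3)}$ runs and real operations. Rejection sampling can need $2^T$ runs. The bound is uniform in the program's constants, and involves no smoothness, connectivity, isoperimetry or condition number. It follows from a general theorem that also covers transcendental primitives and repeated noisy observations. The main tool is a distribution-free learning theorem: the zeros of Gaussian random polynomials, suitably fitted to a sample, cover the low-degree region from which the sample came, even an exponentially thin one. We show that the exponent must grow at least linearly in $k$, and that no such bound holds for worst-case data.

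## 1 Introduction

A *universal* probabilistic programming language (PPL) lets the modeller combine random draws with branching and recursion. A program may then use a different number of draws on every run. Its density may jump across surfaces that nobody wrote down, and a precise observation may confine the posterior to thin curved sets in spaces of several dimensions. An inference engine is expected to cope with all this unaided.

Mak et al. (2022) gave a general recipe, nonparametric involutive MCMC (NP-iMCMC), for samplers that leave such posteriors invariant. Invariance does not bound cost. To our knowledge, the published bounds at this level of generality are essentially those for rejection and importance sampling from the prior. They are exponential in the information carried by the data (Freer et al., 2010; Chatterjee & Diaconis, 2018). Faster guarantees assume convexity, isoperimetry or smoothness, which a single `if` can destroy.

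**Contributions.** We introduce ***algebraic involutive MCMC*** (Alg-iMCMC), a sampler that learns its auxiliary kernel from black-box runs.

- It is asymptotically correct for every almost surely terminating program. For data drawn from the model, its cost is polynomial in the number of stages in which the data are revealed and in the algebraic degree of the partial posteriors. The exponent is $O(k^3)$, where $k$ counts the draws that the data constrain (Theorem 2).
- The guarantee rests on a learning theorem valid for arbitrary densities (Theorem 1).
- Observing $T$ digits costs a power of $T$, and $n_0$ repeated discrete observations cost a power of $\log n_0$ (Sec. 4). A simulator may behave arbitrarily on a constant fraction $\varepsilon$ of its runs.
- Neither of our two assumptions can be dropped, the data cannot be worst-case, and the exponent must be $\Omega(k)$ (Sec. 5).

These are complexity results in exact real arithmetic. The constants are far too large for direct use.

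*Proofs omitted from the main text are in Apps. A–D.*

**Notation.** We write $|x|$ for the length of a sequence, $\mathrm{vol}$ for Lebesgue measure and $d_{\rm TV}$ for total variation distance. Implied constants are absolute unless stated otherwise. An *operation* is an arithmetic operation or comparison on reals, the extraction of the real roots of a univariate polynomial, or a uniform or Gaussian draw.

## 2 Background

### 2.1 Involutive MCMC

An involutive sampler draws an auxiliary variable, applies an involution to the enlarged state, and accepts or rejects the result (Neklyudov et al., 2020; Cusumano-Towner et al., 2020). We use the swap $(x,v)\mapsto(v,x)$, with $v$ drawn from a density $q$ that does not depend on $x$. For an unnormalised target $w$, the move is accepted with probability
$$\min\Big\{1,\ \frac{w(v)\,q(x)}{w(x)\,q(v)}\Big\}.$$
This chain is fast when $q$ is not much smaller than the posterior on most of the posterior's mass. The difficulty is to find such a $q$.

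### 2.2 Traces and staged observations

Programs draw uniform numbers, at least one per run, and obtain other distributions by transformation. A ***trace*** lists the draws of a run. It belongs to $\bigcup_{j\ge1}(0,1)^j$, which carries the sum $\lambda$ of the Lebesgue measures. The set $\mathbb T$ of terminating traces is prefix-free. We assume almost sure termination, $\lambda(\mathbb T)=1$, so the prior is $\lambda$ restricted to $\mathbb T$.

Let $X$ be a trace from the prior. The model generates data $Y=(Y_1,\dots,Y_T)$ from $X$. A ***stage*** $Y_t$ may be one digit of a measurement or a whole batch of observations. Let $w_t(x)$ be the likelihood of the observed $Y_{1:t}$ given $X=x$, with $w_0=1$ on $\mathbb T$. Put
$$Z_t=\int_{\mathbb T} w_t\,d\lambda,\qquad p_t=w_t/Z_t,\qquad \nu_t=p_t\lambda .$$
Thus $\nu_t$ is the conditional law of $X$ given $Y_{1:t}$, and $\nu_T$ is the target.

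Access to the program is ***black-box***. In one ***run***, the sampler supplies draws until the program stops, and is told $w_1(x),\dots,w_T(x)$. It sees no source code, intermediate values or gradients.

## 3 Algebraic involutive MCMC

### 3.1 Example: two moments of a random list

```
K = 1
while uniform < 1/2: K += 1
u = [uniform for i in range(K)]
return mean(u**2), mean(u**3)
```

Suppose we observe $b$ binary digits of each output. For $K=2$, the compatible lists typically lie near isolated points. For larger $K$, they lie near a curved set of codimension two. A sampler that proposes from the prior waits exponentially long in $b$ to hit them.

Reveal the digits one at a time, starting with the first output $y$. Each digit typically removes only a moderate fraction of the posterior mass. So a good proposal for one stage yields samples for the next, and it remains to turn those samples into a good proposal.

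After $b$ digits, the samples with $K=2$ lie in a thin annular band. Measure polynomials by their size *on the samples*. In this norm, $2^b(u_1^2+u_2^2-2y)$ is about as large as the constant $1$. Gaussian random polynomials for this norm therefore oscillate across the band as well as along it, and their common zeros often fall inside. We shall prove that this works in general, provided the samples are weighted correctly.

### 3.2 Cells and assumptions

Fix $k\ge1$. The ***head*** $\bar x$ of a trace is its prefix of length $\min\{k,|x|\}$. Heads lie in $\mathbb H=\bigcup_{j\le k}(0,1)^j$. The prior law of $\bar X$ has density at most $1$.

An ***arrangement*** of degree $d$ is a tuple $\mathbf P=(P_1,\dots,P_k)$, where $P_j$ is a nonzero polynomial in $j$ variables of degree at most $d$. Its ***cells*** are the connected components of the sets $(0,1)^j\setminus\{P_j=0\}$. Write $v_{\mathbf P}(z)$ for the volume of the cell containing $z$, and set $v_{\mathbf P}=1$ on the zero sets.

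Let $\varepsilon>0$ and let $B\ge\max\{2,k,T,1/\varepsilon\}$ be an integer. We assume there are arrangements $\mathbf P_t$ of degree $B$, depending measurably on $Y_{1:t}$, such that with probability at least $1-\varepsilon$ over $(X,Y)$ the following hold for all $1\le t\le T$.

- **(V1)** *Observation is gradual:* $p_t(X)\le B\,p_{t-1}(X)$.
- **(V2)** *Cells localise the posterior:* $p_t(X)\,v_{\mathbf P_t}(\bar X)\le B$.

For instance, (V2) holds if $\nu_t$ is uniform on a union of cells, whatever their shape. The sampler is never given the arrangements. Condition (V1) allows $p_T(X)$ to be as large as $B^T$. Traces need not have bounded length.

### 3.3 Algorithm

For an integer $D\ge\max\{2,k\}$ and a sufficiently large absolute integer constant $c$, put
$$r=D^{ck^2},\qquad n=r^{ck}. \tag{1}$$
The symbol $\bot$ denotes a failed proposal. It has weight zero and head $\bot$.

**Fitting.** The input is $n$ elements of $\mathbb H\cup\{\bot\}$. For each $j\le k$, let $z_1,\dots,z_{n_j}$ be those of length $j$. Let $\phi(z)\in\mathbb R^N$ list the monomials of degree at most $r$ in $j$ variables. If $n_j<N$, set $\Sigma_j=I$. Otherwise find weights $\gamma_a>0$ such that
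$$\Sigma_j:=\Big(\sum_a\gamma_a\phi(z_a)\phi(z_a)^{\top}\Big)^{-1}
\quad\text{satisfies}\quad
\gamma_a\,\phi(z_a)^\top\Sigma_j\,\phi(z_a)\ge\frac{N}{2n_j}\quad\text{for all }a. \tag{2}$$
This is an approximate *Forster transform* of the vectors $\phi(z_a)$ (Barthe, 1998; Forster, 2002).

**Proposing.** With probability $1/2$, return a trace from the prior. Otherwise:

1. Choose $j\in\{1,\dots,k\}$ and $i\in\{1,\dots,r^k\}$ uniformly.
2. Draw $j$ independent polynomials with coefficient vectors from $\mathcal N(0,\Sigma_j)$. Let $z$ be their $i$th common zero in $(0,1)^j$, in lexicographic order. If there is none, return $\bot$.
3. Run the program on $z$, appending fresh draws on demand as in NP-iMCMC. Return the trace if its head is $z$, and $\bot$ otherwise.

By the Kac–Rice formula (App. B), the zeros have intensity
$$\rho(z)=\frac{\Gamma(\frac{j+1}2)}{\pi^{(j+1)/2}}\sqrt{\det g_z},\qquad
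(g_z)_{ab}=\partial_{u_a}\partial_{v_b}\log\big(\phi(u)^\top\Sigma_j\phi(v)\big)\Big|_{u=v=z}, \tag{3}$$
where $j=|z|$. The proposal therefore has the computable density
$$q(x)=\frac12+\frac{\rho(\bar x)}{2kr^k}\qquad(x\in\mathbb T). \tag{4}$$

> **Figure 1: the Alg-iMCMC algorithm.** Given $k$ and $B$, set $D=B^4$ and $M=2kBr^{k+1}$. Let $q_0$ be the prior.
>
> 1. For $t=1,\dots,T$:
>    - Repeat $n$ times, independently: draw $BM$ proposals from $q_{t-1}$ and keep one, with probability proportional to $w_t/q_{t-1}$. Keep $\bot$ if all weights vanish.
>    - Fit to the heads of the kept traces. Let $q_t$ be the resulting proposal.
> 2. Draw a state from $q_T$ and make $2BM$ swap moves with target $w_T$ and auxiliary density $q_T$. A move from a state of weight zero is always accepted. Output the final state $\hat X$.
> 3. Output also the average $\hat Z$ of $w_T/q_T$ over $B^2M$ fresh proposals.

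### 3.4 Correctness and cost

The analysis has three parts.

First, the reciprocal volume of a cell is dominated by the Jacobian of a map $(\arctan R_1,\dots,\arctan R_j)$. The $R_i$ come from a small family of rational functions of controlled degree (App. A). This family depends on the unknown arrangement.

Second, by a dimension count, the metric $g$ in (3) dominates the differential of *any* such $\arctan R$ at almost all sample points (App. B). The sampler therefore never needs to find the family. Together these two facts give the learning theorem.

**Theorem 1 (Learning).** *Every arrangement $\mathbf P$ of degree $D$ has an exceptional set $\mathcal E_{\mathbf P}\subset\mathbb H$ of volume at most $ke^{-D}$ with the following property. Let $\mu$ be any probability measure on $\mathbb H\cup\{\bot\}$ that has a density on $\mathbb H$, and let $\rho$ be fitted to $n$ independent draws from $\mu$. Then*
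$$\mathbb E\;\mu\big\{z\in\mathbb H\setminus\mathcal E_{\mathbf P}:\ \rho(z)\,v_{\mathbf P}(z)<1/r\big\}\le 1/D .$$
*Fitting, drawing a zero and evaluating $\rho$ each take $D^{O(k^3)}$ operations.*

For example, let $\mu$ be uniform on an unknown union of cells of total volume at least $kDe^{-D}$. Then $r\rho$, whose mass is at most $kr^{k+1}$, dominates $\mu$ on all but an expected fraction $2/D$ of that set.

Third, we must control errors across stages. Conditioning can magnify a region missed earlier by an exponential factor. We avoid this by following the trace $X$ that generated the data. At every stage it is an exact posterior sample, independent of the sampler given the data so far. Its chances of being missed therefore only add up (App. C).

**Theorem 2 (Main theorem).** *Alg-iMCMC uses $B^{O(k^3)}$ runs and operations.*

*(a) For every almost surely terminating program and all data with $0<Z_T<\infty$, the chain of Step 2 is reversible with respect to $\nu_T$. If continued, it converges to $\nu_T$ in total variation.*

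*(b) If (V1) and (V2) hold, then for data drawn from the model,*
$$\mathbb E\,d_{\rm TV}\big(\mathrm{Law}(\hat X\mid Y),\,\nu_T\big)\le5\varepsilon,
\qquad \mathbb E\,\big|\hat Z/Z_T-1\big|\le5\varepsilon .$$

*Remark.* (i) The assumptions persist when $k$ or $B$ is increased, so these inputs act as a budget. (ii) If the actual law of the data has density at most $\beta$ with respect to the model's, the bounds hold with $5\beta\varepsilon$.

## 4 Applying Alg-iMCMC to programs

We say that ***inference costs*** $C$ if Alg-iMCMC, with suitable inputs, uses $C$ runs and operations and makes both errors in Theorem 2(b) $O(\varepsilon)$. Throughout, $0<\varepsilon\le1/3$.

### 4.1 Simulators

A ***simulator*** produces a word $Y=\mathsf{out}(X)\in\{0,1\}^T$, and each bit is a stage. Here $w_t(x)$ indicates whether $\mathsf{out}(x)$ matches the first $t$ observed bits.

Say that the simulator has ***$\varepsilon$-degree*** $d$ if there is a partial map $\mathsf{out}':\mathbb H\rightharpoonup\{0,1\}^T$ such that:

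- $\mathsf{out}'(\bar X)=\mathsf{out}(X)$ with probability at least $1-\varepsilon$;
- for every word $y$, the set where $\mathsf{out}'$ begins with $y$ is, up to a null set, a union of cells of an arrangement of degree $d$.

**Theorem 3.** *For a simulator of $\varepsilon$-degree $d\ge1$, inference costs $(dkT/\varepsilon)^{O(k^3)}$.*

The set on which the two maps differ may be dense, and exponentially more likely than the observed event.

Now suppose a program returns a fixed number of reals in $[0,1)$, and we observe some leading binary digits of each, $T$ in all. Each number's digits are revealed from left to right. The program is ***arithmetic*** if it handles reals only through constants, $+,-,\times,\div$ and comparisons. Recursion and higher-order functions are unrestricted. A ***step*** is a draw or a primitive operation on reals. A run is ***short*** if it uses at most $s$ steps and at most $k\le s$ draws.

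**Corollary 4.** *If an arithmetic program has a short run with probability at least $1-\varepsilon$, inference costs $(2^sT/\varepsilon)^{O(k^3)}$, whatever its constants.*

Every almost surely terminating program has such $s$ and $k$. In Sec. 3.1 both are $O(\log(1/\varepsilon))$, giving cost $(b/\varepsilon)^{O(\log^3(1/\varepsilon))}$.

We can also allow $\exp,\log,\sqrt{\ },\sin$ and $\cos$, and hence Gaussian draws. Call a run ***well posed at precision*** $b\ge2$ if:

- all values have modulus at most $2^b$, and arguments of $\exp,\sin,\cos$ have modulus at most $b$;
- divisors and arguments of $\log$ and $\sqrt{\ }$ have modulus at least $2^{-b}$;
- every comparison and every observed digit is decided by a margin of at least $2^{-b}$.

**Corollary 5.** *If runs are short and well posed at precision $b$ with probability at least $1-\varepsilon$, inference costs $((bs)^sT/\varepsilon)^{O(k^3)}$.*

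### 4.2 Repeated observations

Let an arithmetic program return a probability vector $\theta(x)$ on a fixed finite alphabet, with all entries at least $1/b$, where $b\ge2$. We observe $n_0\ge3$ independent symbols from $\theta(X)$. Latent class models with a random number of classes and a small uniform noise component have this form. We do not assume identifiability or continuity of $\theta$.

**Corollary 6.** *Suppose runs are short with probability at least $1-\varepsilon$. There is a division of the observations into stages, depending only on $b,n_0,\varepsilon$, for which inference costs $(2^sb\log(n_0)/\varepsilon)^{O(k^3)}$.*

## 5 Lower bounds

These bounds apply to all adaptive randomised black-box algorithms, with unlimited computation between runs.

**Proposition 7.** *Let $h\ge2$ be a power of two. There is a family of simulators with $k$ draws, satisfying (V1) and (V2) almost surely with $B=kh$, on which mean total variation error at most $1/2$ requires $(B/k)^k/2-1$ runs.*

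*Proof.* Divide the cube into $h^k$ equal boxes. Label them by a uniformly random bijection onto the words of length $T=k\log_2h$, and output the label of the box containing $X$. Each bit doubles $p_t(X)$. Each $\nu_t$ is uniform on a union of boxes, which are the cells of a polynomial of degree $k(h-1)$. So the assumptions hold.

The final posterior occupies one box. Even if runs reveal whole labels, that box is uniformly distributed among the unvisited ones until it is hit. After $u$ runs, the output lies in it with probability at most $(u+1)/h^k$. ∎

Taking $k=1$ shows that (V1) alone permits cost exponential in $T$. Taking $k=1$ and revealing the label in a single stage shows that (V2) alone, even with degree two, permits unbounded cost.

**Proposition 8.** *There is a family of simulators with one draw, and a data word $y$ of length $T$, such that the inequalities (V1) and (V2) hold almost surely given $Y=y$, with constants and degree at most $3$, but total variation error at most $1/4$ at $y$ requires $2^{T-3}-1$ runs.*

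*Proof.* Choose $J$ uniformly among the $2^{T-1}$ dyadic intervals of length $2^{-T}$ in $(1/2,1)$. Let $Y_t$ indicate whether $X\in(0,2^{-t})\cup J$, and let $y=1\cdots1$. Then $Z_{t-1}\le2Z_t$, and $\nu_t$ is uniform on a union of cells of a cubic. The final posterior gives $J$ mass $1/2$. A run outside $J$ excludes at most one candidate, so after $u$ runs the output lies in $J$ with probability at most $(u+1)2^{1-T}$. ∎

## 6 Related work and Conclusion

**Samplers for universal PPLs.** Borgström et al. (2016), Mak et al. (2021, 2022) and Crăciun et al. (2026) establish correctness of samplers for programs with unboundedly many draws. Theorem 2 adds a cost bound for a sampler with the same scope. Some assumption is unavoidable, since conditioning is in general intractable or even noncomputable (Ackerman et al., 2019).

**Sampling without convexity.** Vempala & Wibisono (2026) sample nonconvex sets under isoperimetry and a volume growth condition. Son (2026) analyses tempering for regular multimodal potentials. Holzmüller & Bach (2025) study rates for smooth log-densities in terms of their $C^m$ norm. These results do not average over data, but they depend on analytic constants that the degree does not control. Algebraic methods for sampling and volume (Dabbene et al., 2017; Lairez et al., 2019) need the defining equations.

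**Learned proposals.** Refitting a proposal along a sequence of targets is an established idea (Chopin, 2002; Skilling, 2006; Papamakarios & Murray, 2016). Our contribution is a fitting procedure that provably works for every low-degree geometry, with an analysis in which errors add.

**Borrowed techniques.** Empirical polynomial norms are used for support estimation by Lasserre & Pauwels (2019). Forster transforms remove dependence on conditioning in halfspace learning (Diakonikolas et al., 2023). The charts of App. A are in the spirit of Yomdin (1987) and Binyamini & Novikov (2019). Scaling flows by derivatives recalls Nagel et al. (1985), and iterated Jacobians appear in Gressman's (2011) sublevel set estimates.

**Conclusion.** For data drawn from the model, algebraic degree suffices to control black-box inference. At fixed program size, each extra digit of data need not double the cost. We leave open the gap between the exponents $k$ and $k^3$, the bit complexity of the sampler, and the design of a practical variant.

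## A Cell Volumes and Rational Jacobians

Fix $j\le k\le D$ and a nonzero polynomial $P$ in $j$ variables of degree at most $D$. Write $v(z)$ for the volume of its cell containing $z$. A rational function has *degree at most* $E$ if it is given as a quotient of two polynomials of degree at most $E$.

**Proposition 9.** *There are a number $S=D^{O(k^2)}$, a set $\mathcal E\subset(0,1)^j$ of volume at most $e^{-D}$, and a family $\mathcal R$ of at most $S$ rational functions of degree at most $S$, such that every $z\in(0,1)^j\setminus\mathcal E$ admits $R_1,\dots,R_j\in\mathcal R$ with*
$$\big|\det\big(\partial_a\arctan R_b(z)\big)_{a,b\le j}\big|\cdot v(z)\ge1/S .$$

### A.1 Small values

Write $\|Q\|_{\rm c}$ for the largest modulus of a coefficient of $Q$. The following is a standard estimate of Remez type.

**Lemma 10.** *Let $Q\neq0$ have degree at most $E$, with $E\ge1$, and let $0<\delta<1$. Outside a subset of $(0,1)^j$ of volume at most $j\delta$,*
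$$(\delta/8E)^{jE}\le|Q(z)|/\|Q\|_{\rm c}\le(E+1)^j .$$

*Proof.* The upper bound counts monomials. For $j=1$, write $Q=a\prod(z-\zeta_i)$, so that $\|Q\|_{\rm c}\le|a|\prod(1+|\zeta_i|)$. Outside a set of length $\delta$, every $|z-\zeta_i|$ is at least $\delta/2E$. Treating $|\zeta_i|\le3$ and $|\zeta_i|>3$ separately gives $|z-\zeta_i|\ge(\delta/8E)(1+|\zeta_i|)$, as required.

For $j>1$, expand $Q$ in powers of $z_j$. Apply induction to the coefficient polynomial of largest norm, then the univariate case in $z_j$. ∎

Let $P^*$ be the scalar multiple of $P\prod_iz_i(1-z_i)$ with $\|P^*\|_{\rm c}=1$. Its degree is at most $3D$. Each cell of $P$ is a connected component of $\{P^*\ne0\}$ in the whole of $\mathbb R^j$. By Lemma 10 with $\delta=e^{-D}/2k$, there is an integer $m=D^{O(1)}$, with $m\ge3D$, such that
$$|P^*(z)|\ge2\cdot8^{3D}\,2^{-m} \tag{5}$$
outside a set of volume $e^{-D}/2$.

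### A.2 Towers

Let $\mathcal F=\{P^*,z_1,\dots,z_j\}$. A ***tower*** is a sequence of at most $j$ rational functions built as follows. Suppose $R_1,\dots,R_{i-1}$ are given, with $\det(\partial_aR_b)_{a,b<i}\not\equiv0$. There is a unique rational vector field
$$V_i=\partial_i+\sum_{a<i}f_{ia}\partial_a\qquad\text{with}\qquad V_iR_b=0\quad(b<i).$$
In particular $V_1=\partial_1$. For $\beta\in\mathbb N^i$, write $V^\beta=V_i^{\beta_i}\cdots V_1^{\beta_1}$. We may append
$$R_i=V^\beta F\qquad\text{for any }F\in\mathcal F\text{ and }|\beta|<m\text{ such that }V_iR_i\not\equiv0 .$$
The matrix $(V_aR_b)_{a,b\le i}$ is triangular, and differs from $(\partial_aR_b)_{a,b\le i}$ by a unit triangular factor. Hence
$$\det(\partial_aR_b)_{a,b\le i}=\prod_{a\le i}V_aR_a\not\equiv0, \tag{6}$$
and the construction can continue. There are at most $k((k+1)m^k)^k=D^{O(k^2)}$ nonempty towers.

**Lemma 11.** *In any tower, $R_i$ has degree at most $(11m)^i$.*

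*Proof.* Write $V_1,\dots,V_i$ over a common denominator $\Delta$, and let $e_i$ bound the degrees of $\Delta$ and of the numerators. We can take $e_1=0$. Applying one of these fields to $U/\Delta^l$ gives $U'/\Delta^{l+2}$ with $\deg U'\le\deg U+2e_i$. So $R_i$ has degree at most $d_i:=m+2me_i$.

After clearing denominators, the equation $V_{i+1}R_b=0$ has coefficients of degree at most $2d_b$. Cramer's rule lets us take $e_{i+1}=e_i+2\sum_{b\le i}d_b$. If $d_b\le(11m)^b$ for all $b\le i$, then $e_{i+1}\le5(11m)^i$, and so $d_{i+1}\le(11m)^{i+1}$. ∎

Call $z$ ***generic*** if none of the denominators above, and none of the $R_i$, vanishes at $z$, for any tower. Almost every point is generic.

**Lemma 12.** *If $z\in(0,1)^j$ is generic and satisfies (5), some tower $R_1,\dots,R_j$ has*
$$\frac{|\det(\partial_aR_b(z))|}{\prod_b|R_b(z)|}\cdot v(z)\ge(2j^3m^3)^{-j}.$$

*Proof.* **Step 1: choosing the tower.** Put $s(P^*)=|P^*(z)|$ and $s(z_a)=1$. Write $[F]_\alpha=V^\alpha F(z)/\alpha!$. We construct the tower together with scales $\ell_i>0$ such that, after step $i$,
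$$|[F]_\alpha|\,\ell^\alpha\le s(F)\qquad\text{for all }F\in\mathcal F,\ \alpha\in\mathbb N^i,\ |\alpha|\le m. \tag{7}$$
This holds for $\alpha=0$.

At step $i$, the fields $V_1,\dots,V_i$ are already determined, and the inequalities with $\alpha_i=0$ hold by induction. Let $\ell_i$ be the largest number for which the others hold. It is positive, and it is at most $1$ because $V_iz_i=1$. Equality holds in (7) for some $F$ and some $\alpha$ with $\alpha_i\ge1$.

Obtain $\beta$ from $\alpha$ by lowering $\alpha_i$ by one, and set $R_i=V^\beta F$. Then $V_iR_i(z)=\alpha!\,[F]_\alpha\ne0$, so this extends the tower. Comparing (7) for $\beta$ with the equality for $\alpha$ gives $|V_iR_i(z)/R_i(z)|\ge1/\ell_i$. By (6), it now suffices to prove
$$v(z)\ge(2j^3m^3)^{-j}\prod_i\ell_i. \tag{8}$$

**Step 2: a polynomial chart inside the cell.** The fields $V_i$ are analytic near $z$. Let $\Phi_i^t$ be their local flows, and consider the analytic germ
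$$\Psi(t)=\Phi_1^{\ell_1t_1}\circ\cdots\circ\Phi_j^{\ell_jt_j}(z).$$
The Taylor coefficients of $F\circ\Psi$ at $0$ are $[F]_\alpha\ell^\alpha$. Let $G$ be the Taylor polynomial of $\Psi$ of total degree $m$. We need no bound on the radius of convergence of $\Psi$.

By (7), all coefficients of $G$ have modulus at most $1$. On the complex polydisc $|t_i|\le1/2j$, each coordinate of $G$ therefore has modulus at most $(1-1/2j)^{-j}\le2$. Since $P^*$ has at most $2^{3D+j}$ monomials, $|P^*\circ G|\le8^{3D}$ there. By Cauchy's estimate, the homogeneous part of $P^*\circ G$ of degree $l$ is at most $8^{3D}2^{-l}$ in modulus on the cube $K=[-1/4j,1/4j]^j$.

Up to degree $m$, the coefficients of $P^*\circ G$ equal those of $P^*\circ\Psi$. So for $t\in K$, (7) and (5) give
$$|P^*(G(t))-P^*(z)|\le\big((1-1/4j)^{-j}-1\big)|P^*(z)|+8^{3D}2^{-m}\le\Big(\frac13+\frac12\Big)|P^*(z)| .$$
Thus the connected set $G(K)$ contains $z$ and avoids the zeros of $P^*$. It lies in the cell of $z$.

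**Step 3: the volume of the chart.** The Jacobian determinant $J$ of $G$ has degree less than $jm$, and $J(0)=\prod_i\ell_i$. For a univariate polynomial $f$ of degree $e$ on an interval, expansion in Legendre polynomials gives
$$\|f\|_\infty^2\le(e+1)^2\operatorname{mean}(f^2)\le(e+1)^2\|f\|_\infty\operatorname{mean}|f| .$$
Applying this in each variable yields
$$\int_K|J|\ge(2j)^{-j}(jm)^{-2j}\prod_i\ell_i .$$
By Bézout's theorem, each point has at most $m^j$ nondegenerate preimages under $G$. The area formula gives $\int_K|J|\le m^j\operatorname{vol}G(K)$, which proves (8). ∎

### A.3 Proof of Proposition 9

Write each function in each tower as $U/W$, with degrees at most $(11m)^k$. Apply Lemma 10 to all these polynomials, taking $\delta=e^{-D}D^{-O(k^2)}$ so that the exceptional sets have total volume at most $e^{-D}/2$. Let $\mathcal E$ consist of these sets, the nongeneric points, and the points violating (5).

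Outside $\mathcal E$, every normalised function $\tilde R=(U/\|U\|_{\rm c})/(W/\|W\|_{\rm c})$ satisfies $\big|\log_2|\tilde R|\big|\le H$, for an integer $H=D^{O(k)}$. Let $\mathcal R$ consist of all $2^i\tilde R$ with $|i|\le H+1$. It has $D^{O(k^2)}$ members.

Given $z\notin\mathcal E$, take the tower from Lemma 12. Replace each entry by a multiple $R\in\mathcal R$ with $1/2\le|R(z)|\le1$. This leaves $dR/R$ unchanged, and
$$d\arctan R=\frac{R}{1+R^2}\,\frac{dR}{R},\qquad \frac{|R(z)|}{1+R(z)^2}\ge\frac25 .$$
The product in Proposition 9 is therefore at least $(5j^3m^3)^{-j}$. ∎

## B Proof of the Learning Theorem

### B.1 Published results used

**(F1) Frame scaling** (Dadush & Ramachandran, 2024, Thm. 2.4). Given $n'\ge N$ vectors in $\mathbb R^N$, any $N$ of which are independent, one can compute positive weights whose leverage scores are within $\eta$ of $N/n'$ in $\mathrm{poly}(n',\log(1/\eta))$ operations. The leverage scores are the quantities bounded below in (2), so $\eta=N/2n'$ gives (2). Independence holds almost surely for points drawn from a density.

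**(F2) Kac–Rice formula** (Edelman & Kostlan, 1995, Thm. 7.1). For $j$ independent polynomials with coefficient law $\mathcal N(0,\Sigma_j)$, the expected number of common zeros in a measurable set is the integral of (3) over it. Since $\Sigma_j$ is positive definite, there are almost surely at most $r^j$ zeros, by Bézout's theorem. The constant in (3) is at least $4^{-j}$.

**(F3) Solving equations** (Basu et al., 2006, Chs. 12–13). The real solutions of $j$ equations of degree $r$ in $j$ unknowns, when finite in number, can be listed in $r^{O(j)}$ operations.

**(F4) Uniform convergence.** A class of sets defined by one polynomial inequality of degree $e$, with $p$ real parameters, has VC dimension $O(p\log(2e))$ (Goldberg & Jerrum, 1995). For a class of VC dimension $V$, the expected largest difference between true and empirical probabilities from $n$ samples is $O(\sqrt{V/n})$ (Vershynin, 2018, Thm. 8.3.23).

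The operation counts in Theorem 1 follow from (F1), (F3) and $N\le(r+1)^k$.

### B.2 The fitted metric sees every rational function

**Lemma 13.** *Assume (2). Let $R=U/W$ have degree at most $S\le r$, with $W(z_a)\neq0$ for all $a$. For all but at most $4n_jjS/r$ indices $a$,*
$$\big(\partial_\xi\arctan R(z_a)\big)^2\le2\,\xi^\top g_{z_a}\xi\qquad\text{for every }\xi\in\mathbb R^j .$$

*Proof.* Give the polynomials of degree at most $r$ the norm $\|Q\|^2=\sum_a\gamma_aQ(z_a)^2$. Its reproducing kernel is $\phi(u)^\top\Sigma_j\phi(v)$. Put $\Lambda(z)=\max_{\|Q\|\le1}Q(z)^2$. Expanding the derivative in (3) gives
$$\Lambda(z)\,\xi^\top g_z\xi=\max\big\{(\partial_\xi Q(z))^2:\ \|Q\|\le1,\ Q(z)=0\big\}. \tag{9}$$
Indeed, both sides are the squared norm of the derivative functional after removing its component along the evaluation functional. The leverage scores $\tau_a=\gamma_a\Lambda(z_a)$ sum to $N$, and each is at least $N/2n_j$.

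Let $\sigma=U^2+W^2$. Give the polynomials of degree at most $r-S$ the norm
$$\|F\|_*^2=\|UF\|^2+\|WF\|^2=\sum_a\gamma_a\sigma(z_a)F(z_a)^2 .$$
Its leverage scores $\tau'_a=\gamma_a\sigma(z_a)\max_{\|F\|_*\le1}F(z_a)^2$ sum to the dimension $N'$ of this smaller space, and
$$\frac{N'}{N}=\prod_{i=1}^j\frac{r-S+i}{r+i}\ge1-\frac{jS}r .$$
Pointwise, $\sigma F^2=(UF)^2+(WF)^2\le\Lambda\|F\|_*^2$, so $\tau'_a\le\tau_a$. The nonnegative differences $\tau_a-\tau_a'$ thus sum to at most $NjS/r$. An index with $\tau'_a<\tau_a/2$ contributes more than $N/4n_j$, so there are at most $4n_jjS/r$ of them.

For any other index, choose $F$ with $\|F\|_*=1$ and $\sigma(z_a)F(z_a)^2\ge\Lambda(z_a)/2$. Set
$$Q=F\cdot\frac{W(z_a)\,U-U(z_a)\,W}{\sqrt{\sigma(z_a)}} .$$
Then $\deg Q\le r$, $Q(z_a)=0$, and $\|Q\|\le1$ by Cauchy–Schwarz. At $z_a$ we have $dQ=F\sqrt\sigma\;d\arctan R$. Substituting $Q$ into (9) proves the claim. ∎

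### B.3 Proof of Theorem 1

Apply Proposition 9 to each $P_j$, and let $\mathcal E_{\mathbf P}$ be the union of the exceptional sets. Choose $c$ in (1) large enough that $r\ge8^kS$ and $r\ge8kDS^2$. Call $z\in\mathbb H\setminus\mathcal E_{\mathbf P}$ *missed* if $\rho(z)v_{\mathbf P}(z)<1/r$.

**Sample points.** Fix $j$ with $n_j\ge N$. Almost surely, no denominator in $\mathcal R$ vanishes at a sample point. At all but $4n_jkS^2/r$ sample points, Lemma 13 applies to every $R\in\mathcal R$ at once.

At such a point $z$, Hadamard's inequality in the metric $g_z$ gives
$$\big|\det(\partial_a\arctan R_b(z))\big|\le2^{j/2}\sqrt{\det g_z}$$
for all $R_1,\dots,R_j\in\mathcal R$. (If $g_z$ is singular, the differentials all vanish on its kernel, so both sides are zero.) If also $z\notin\mathcal E_{\mathbf P}$, Proposition 9 yields
$$\rho(z)\,v_{\mathbf P}(z)\ge4^{-j}2^{-j/2}/S\ge1/r .$$
Put $N_*=(r+1)^k$. Allowing for the lengths with $n_j<N$, the fraction of the $n$ samples that are missed is at most
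$$\frac{4kS^2}{r}+\frac{kN_*}{n}\le\frac1{2D}+\frac{kN_*}n .$$

**Fresh points.** The entries of $\Lambda(z)^2g_z$ are polynomials in $z$ and $\Sigma_j$, quadratic in $\Sigma_j$. After squaring and clearing denominators, the condition $\rho(z)v<1/r$ is a polynomial inequality of degree $O(kr)$ in $(z,v,\Sigma_j)$. We treat $(z,v_{\mathbf P}(z))$ as the point and $\Sigma_j$ as the parameter. Removing the fixed set $\mathcal E_{\mathbf P}$ does not increase VC dimension.

By (F4), the possible missed sets of length $j$ form a class of VC dimension $O(N_*^2\log(kr))$. Summing over $j$,
$$\mathbb E\,\mu(\text{missed})\le\frac1{2D}+\frac{kN_*}n+O\Big(kN_*\sqrt{\log(kr)/n}\Big).$$
Since $n=r^{ck}$, this is at most $1/D$ for a large enough absolute constant $c$. ∎

## C Proof of the Main Theorem

Let a proposal have density $q>0$ on $\mathbb T$, with its remaining mass on $\bot$. Let $\nu=p\lambda$ be a probability measure on $\mathbb T$. Put $\omega=p/q$ and $\omega(\bot)=0$, so that $\omega$ has mean $1$ under the proposal. The next two lemmas are standard. The coupling in the second is as in Corcoran & Tweedie (2002).

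**Lemma 14.** *Draw $l$ proposals and keep one with probability proportional to $\omega$. The kept trace has density at most $lq$ on $\mathbb T$, and at least $p/2$ on $\{\omega\le l\}$.*

*Proof.* Where $\omega(x)>0$, the density is
$$l\,q(x)\,\mathbb E\Big[\frac{\omega(x)}{\omega(x)+\omega_2+\dots+\omega_l}\Big],$$
with $\omega_2,\dots,\omega_l$ the weights of independent proposals. This is at most $lq(x)$. By Jensen's inequality it is at least $lp(x)/(\omega(x)+l-1)$. ∎

**Lemma 15.** *Let $M\ge1$ and $\delta=\nu(\omega>M)$. After $i$ swap moves started from the proposal, the distance to $\nu$ is at most $2\delta+e^{-i/2M}$. The average of $\omega$ over $l$ proposals differs from $1$ by at most $2\delta+\sqrt{M/l}$ in expectation.*

*Proof.* For the first claim we may assume $\delta\le1/2$. Start a second chain from $\nu$. Give both chains the same proposals $v$ and uniforms $U$, and accept from $x$ when $U\omega(x)\le\omega(v)$. The proposal gives $\{\omega>M\}$ mass at most $\delta/M$. So with probability at least $1-2\delta$, both chains start in $\{\omega\le M\}$.

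They stay there until the first move with $\omega(v)\ge UM$, at which both accept and coalesce. Each move has this property with probability $\mathbb E\min\{1,\omega(v)/M\}\ge(1-\delta)/M\ge1/2M$. This proves the first claim.

For the second, split $\omega$ according to whether $\omega\le M$. The first part has variance at most $M$. The second has mean $\delta$, and so mean absolute deviation at most $2\delta$. ∎

*Proof of Theorem 2.* The algorithm makes $O(TnBM+B^2M)$ proposals and $T$ fits, which gives the cost. Reversibility is the usual Metropolis–Hastings identity. Since $q_T\ge1/2$ on $\mathbb T$, Lemma 15 with an arbitrarily large threshold gives convergence. This proves (a).

For (b), let $\zeta$ denote all the sampler's randomness, which is independent of $(X,Y)$. The first $t$ stages use only $w_1,\dots,w_t$. So $q_0,\dots,q_t$ are functions of $(\zeta,Y_{1:t})$, and
$$\mathrm{Law}(X\mid\zeta,Y_{1:t})=\nu_t. \tag{10}$$
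Let $\rho_t$ be the intensity fitted at stage $t$, and let $\mathcal E_t=\mathcal E_{\mathbf P_t}$. Define
$$G_t=\{x:\ p_t(x)\le BM\,q_{t-1}(x)\},\qquad
F_t=\{x:\ \bar x\notin\mathcal E_t,\ \rho_t(\bar x)\,v_{\mathbf P_t}(\bar x)<1/r\}.$$

Given $Y_{1:t}$ and $q_{t-1}$, the kept traces are independent with a common law $\mu_t$. By Lemma 14, their heads have a density on $\mathbb H$, and $\nu_t\le2\mu_t$ on $G_t$. The arrangement $\mathbf P_t$ is fixed under this conditioning. Hence (10) and Theorem 1 give
$$\Pr(X\in G_t\cap F_t)=\mathbb E\,\nu_t(G_t\cap F_t)\le2\,\mathbb E\,\mu_t(F_t)\le2/D. \tag{11}$$
Here $\mu_t$ need not be close to $\nu_t$, because Theorem 1 holds for every density. Since the prior density of the head is at most $1$, we also have
$$\Pr\big(\bar X\in\mathcal E_t,\ p_t(X)\le B^T\big)\le B^Tke^{-D}. \tag{12}$$
Summed over $t$, the probabilities in (11) and (12) total at most
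$$2B^{-3}+B^{B+2}e^{-B^4}\le1/B\le\varepsilon .$$

So with probability at least $1-2\varepsilon$, none of these events occurs and (V1) and (V2) hold. On that event we show by induction that $p_t(X)\le Mq_t(X)$.

The case $t=0$ is clear. Given the claim for $t-1$, (V1) yields $X\in G_t$ and $p_t(X)\le B^T$. Therefore $X\notin F_t$ and $\bar X\notin\mathcal E_t$. By (4) and (V2),
$$q_t(X)\ge\frac{\rho_t(\bar X)}{2kr^k}\ge\frac1{2kr^{k+1}\,v_{\mathbf P_t}(\bar X)}\ge\frac{p_t(X)}M .$$

By (10), the random number $\delta=\nu_T(p_T>Mq_T)$ thus has mean at most $2\varepsilon$. Apply Lemma 15 conditionally on $Y$ and $q_T$, and use convexity of total variation distance. The two errors are at most $4\varepsilon+e^{-B}$ and $4\varepsilon+1/B$. Both are at most $5\varepsilon$. ∎

## D Proofs for the Applications

### D.1 Proof of Theorem 3

Let $A_y\subset\mathbb H$ be the set where $\mathsf{out}'$ begins with $y$, and let $\mathbf P_t$ be the arrangement for $A_{Y_{1:t}}$. Here $p_t(X)=1/Z_t$, and $Z_t$ is the probability of the observed prefix. Summing over prefixes,
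$$\mathbb E\,\frac{Z_{t-1}}{Z_t}\le2,\qquad
\mathbb E\,\frac{\operatorname{vol}A_{Y_{1:t}}}{Z_t}\le\sum_{|y|=t}\operatorname{vol}A_y\le k .$$
By Markov's inequality, with probability at least $1-2\varepsilon$, these ratios are at most $2T/\varepsilon$ and $kT/\varepsilon$ for all $t$. On the event $\mathsf{out}'(\bar X)=Y$, almost surely $v_{\mathbf P_t}(\bar X)\le\operatorname{vol}A_{Y_{1:t}}$. So (V1) and (V2) hold with failure probability $3\varepsilon$ and $B=\lceil2dkT/\varepsilon\rceil$. ∎

### D.2 Proof of Corollaries 4 and 5

Unfold the first $s$ steps of an arithmetic program into a tree that branches at comparisons. It has $2^{O(s)}$ nodes. Each value in it is a rational function of the draws, of degree $2^{O(s)}$. At a leaf, matching a word $y$ amounts to at most $2T$ comparisons of returned values with dyadic numbers.

For each $j\le k$, consider all values and all differences of compared values that arise while at most $j$ draws have been made. Multiply together their nonzero numerators and denominators. On each cell of the product, execution follows one branch and either matches $y$ throughout or fails to. The product has degree $2^{O(s)}T$. Taking $\mathsf{out}'$ to be $\mathsf{out}$ restricted to short runs, Theorem 3 gives Corollary 4.

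For Corollary 5, enlarge the permitted ranges of arguments by a factor of two. On each connected piece of these ranges, every primitive is $2^{O(b)}$-Lipschitz. Replace each non-arithmetic primitive by an approximation with error $2^{-Cbs}$, for a large absolute constant $C$. By induction along a short, well-posed run, every value then changes by less than $2^{-b-1}$. So no comparison or observed digit changes.

For $\exp,\sin$ and $\cos$, a Taylor polynomial of degree $O(bs)$ achieves this error. For $\log$ and $\sqrt{\ }$, use Taylor polynomials of degree $O(bs)$ at the midpoints of $O(b)$ dyadic intervals. The first $s$ steps of the modified program form a tree with $b^{O(s)}$ nodes, whose values have degree $(bs)^{O(s)}$. Let $\mathsf{out}'$ be its output on short runs. The preceding argument gives $\varepsilon$-degree $(bs)^{O(s)}T$, and Theorem 3 applies. ∎

### D.3 Proof of Corollary 6

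The alphabet has at most $b$ symbols. Let $u=\lceil C\log(b\log(n_0)/\varepsilon)\rceil$ and $\eta=2be^{-2u}$. After $m$ observations, let the next stage contain $\max\{1,\lfloor m/(4b^2u)\rfloor\}$ observations, or all those remaining if fewer are left. Then $T=O(b^2u\log n_0)$, and $4\eta T\le\varepsilon$ for a large absolute constant $C$.

**Condition (V1).** A stage with one observation multiplies the posterior density by at most $b$. For a longer stage $t$, let $\hat\theta$ be the empirical distribution of the $m$ earlier symbols, and put
$$A=\{x:\|\theta(x)-\hat\theta\|_\infty\le\sqrt{u/m}\}.$$
Hoeffding's inequality gives $\mathbb E\,\nu_{t-1}(A^c)=\Pr(X\notin A)\le\eta$. So, except with probability $3\eta$, we have $X\in A$ and $\nu_{t-1}(A)\ge1/2$. Assume this.

Let $L$ be the likelihood of the new stage. Jensen's inequality gives
$$\frac{p_t(X)}{p_{t-1}(X)}=\frac{L(X)}{\int L\,d\nu_{t-1}}\le2\int\frac{L(X)}{L(x)}\,\nu_{t-1}(dx\mid A).$$
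For $x\in A$, we have $\chi^2(\theta(X)\,\|\,\theta(x))\le4b^2u/m$. Given $X$ and the earlier data, $L(X)/L(x)$ therefore has mean at most
$$(1+4b^2u/m)^{m/(4b^2u)}\le e .$$
By Markov's inequality, the density ratio exceeds $2e/\eta$ with probability at most $\eta$. Summing over stages, (V1) holds with constant $B_1=\max\{b,2e/\eta\}$, except with probability $\varepsilon$. On that event, $\log p_t(X)\le I:=\lceil T\log B_1\rceil$ for all $t$.

**Condition (V2).** A Taylor polynomial $\psi$ of degree $O(b\log(bn_0))$ approximates $\log$ to within $1/n_0$ on $[1/b,1]$. Let $n_y$ count the symbol $y$ in the first $t$ stages. On each short branch of the program, the rational function
$$f=\sum_yn_y\,\psi(\theta_y)-\log Z_t$$
satisfies $|f-\log p_t|\le1$. Form $\mathbf P_t$ from the branch polynomials of App. D.2, together with the nonzero numerators and denominators of $f-i$, for every short branch and every integer $-1\le i\le I+1$. Its degree is $(2^sb\log(n_0)/\varepsilon)^{O(1)}$.

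Suppose the run $X$ is short and (V1) holds. If $p_t(X)\le1$, then (V2) is trivial. Otherwise $-1<f(X)\le I+1$. Almost surely $X$ lies in a cell of $\mathbf P_t$, and on that cell $f\ge\lfloor f(X)\rfloor$. Hence $p_t\ge e^{-3}p_t(X)$ throughout the cell. Integrating over it gives $p_t(X)\,v_{\mathbf P_t}(X)\le e^3$.

Both assumptions therefore hold with failure probability $2\varepsilon$ and $B=(2^sb\log(n_0)/\varepsilon)^{O(1)}$. Theorem 2 completes the proof. ∎
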